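\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\matousek}{Matou\v{s}ek}
\newcommand{\gartner}{G\"artner}
\DeclareMathOperator{\sign}{sign}

\title{A Characterization of the Affine Sign Systems of Non-Degenerate Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outmap of a \matousek{} Unique Sink Orientation is an affine function over $\F$. Weber and \gartner{} determined which of these orientations come from a linear complementarity problem (LCP) with a P-matrix~\cite{wg}. We ask what happens without the P-matrix assumption: which signs can the candidate solutions of a non-degenerate LCP have, if the sign of each basic variable is an affine function of the basis? We show that they are exactly the signs produced by signed points on the moment curve with an arbitrary, possibly crossing, pairing. Oriented matroids give no further examples, and we determine all forbidden minors. As a consequence, if an $n$-dimensional LCP is promised to be non-degenerate with affine signs, then $O(n^2)$ operations suffice to find the basis of a solution or to conclude that there is none. For abstract affine sign systems, deciding solvability is NP-hard, even if all faces of dimension up to $n^{1-\varepsilon}$ are realizable.
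\end{abstract}

\section{Introduction}

A non-degenerate \emph{linear complementarity problem (LCP)} has one candidate solution for each vertex of the $n$-dimensional hypercube. We call the collection of their signs the \emph{sign system} of the instance. If the matrix of the instance is a P-matrix, the sign system is a \emph{Unique Sink Orientation (USO)}. For a general matrix it need not be an orientation at all. There may be no solution or exponentially many, and deciding whether an LCP has a solution is NP-complete~\cite{chung}.

The \emph{\matousek{} USOs} are the USOs whose signs are affine functions over $\F$, up to isomorphism. They give a subexponential lower bound for the Random Facet algorithm, which is nevertheless fast on those that are \emph{realizable} by an LCP~\cite{gaertner,matousek}. Weber and \gartner{}~\cite{wg} characterized the realizable ones by two forbidden $3$-dimensional faces. They also realized all of them with the cyclic-P-matroids of Fukuda, Klaus, and Miyata (see~\cite{klaus}), that is, by points on the moment curve whose complementary pairs do not cross. Weber and Widmer~\cite{ww} later used this description to show that sink-finding needs fewer queries on the realizable \matousek{}-type USOs than on all of them.

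Crossing pairs are excluded in~\cite{wg} because they destroy the P-matrix property. However, the sign of each variable remains affine when pairs cross. This suggests a question that does not mention P-matrices: \emph{which affine sign systems are realized by non-degenerate LCPs?} We show that the moment curve accounts for all of them (Theorem~\ref{thm:main}). The branchings of~\cite{wg} are replaced by arbitrary chord diagrams, and the two forbidden faces turn out to share a minor which is the first in an infinite sequence of obstructions. The Holt-Klee condition used in~\cite{wg} is not available here, so we argue with cocircuits. This also covers oriented matroids.

The characterization has an algorithmic consequence that is invisible for P-matrices. The sink of a \matousek{} USO is given by linear equations over $\F$, but the solutions of a general affine sign system are given by quadratic ones. We show that for realizable systems these equations describe the perfect matchings of a graph, and can be solved in time $O(n^2)$ (Theorem~\ref{thm:algorithm}). If only the faces of dimension up to $n^{1-\varepsilon}$ are known to be realizable, the problem is NP-hard (Theorem~\ref{thm:hard}).

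Two further lines of work are close to ours. Naji~\cite{naji} characterized the \emph{circle graphs}, the crossing graphs of chord diagrams, by linear equations over $\F$ whose variables record the sides of chords. We do not use his theorem, but our reconstruction of a diagram parallels parts of its proof by Geelen and Lee~\cite{gl}, as indicated below. Casetti, Merschen, and von Stengel~\cite{cms} solved a complementarity problem on cyclic polytopes, that of finding a completely labeled Gale string, by perfect matchings; see also~\cite{vvs}. Our algorithm applies the same idea to a different condition on strings.

\section{Preliminaries}

\subsection{Sign Systems}

\paragraph{Linear complementarity.} Given $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the LCP asks for $w,z\geq 0$ with $w-Mz=q$ and $w^Tz=0$. We represent the variables $w_i$ and $z_i$ by two \emph{elements} $a_i$ and $b_i$, which form the \emph{pair} $i$. The set of all elements is $E$. A vertex $v\in\F^n$ \emph{selects} the elements in
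$$B(v)=\{a_i:v_i=0\}\cup\{b_i:v_i=1\}.$$
The instance is \emph{non-degenerate} if for every $v$, the equation $w-Mz=q$ has a unique solution vanishing outside of $B(v)$, and this \emph{candidate solution} is non-zero on all of $B(v)$. In particular, all principal minors of $M$ are then non-zero.

A \emph{sign system} $s$ consists of a bit $s_e(v)$ for every vertex $v$ and every $e\in B(v)$. A vertex is a \emph{solution} if all of its bits are $0$. A non-degenerate instance \emph{realizes} $s$ if $e$ always has the sign $(-1)^{s_e(v)}$ in the candidate solution of $v$. Its solutions then correspond bijectively to those of $s$. A \emph{face} of $s$ is obtained by keeping the pairs in some set $J$ and fixing all other coordinates of $v$. Its dimension is $|J|$.

\paragraph{Affine sign systems.} We call $s$ \emph{affine} if there are $c_e,\beta(e,j)\in\F$ such that for each element $e$ of each pair $i$,
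$$s_e(v)=c_e+\sum_{j\neq i}\beta(e,j)\,v_j\qquad\text{whenever } e\in B(v).$$
In other words, a pivot in pair $j$ either always or never changes the sign of $e$. We call the table $\beta$ the \emph{pattern} of $s$. Two patterns are \emph{isomorphic} if they differ by renumbering the pairs and by exchanging the names $a_i$ and $b_i$ in some pairs.

We say that $e$ lies \emph{inside} $j$ if $\beta(e,j)=1$. A pair $i$ is \emph{nested in} $j$ if both of its elements lie inside $j$, and it \emph{crosses} $j$ if exactly one does. A pattern is \emph{symmetric} if crossing is a symmetric relation. This relation then defines the \emph{crossing graph} on the pairs. A non-empty set of pairs is \emph{connected} if it induces a connected subgraph.

\paragraph{\matousek{} USOs.} The \matousek{}-type USOs of~\cite{wg} are the affine sign systems in which no pairs cross, nesting is acyclic, and $c_{a_i}\neq c_{b_i}$ for all $i$. A bit $1$ denotes an outgoing edge, and dimension $j$ influences dimension $i\neq j$ if $i$ is nested in $j$.

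\subsection{Oriented Matroids}

An oriented matroid of rank $n$ on $E\cup\{q\}$ \emph{induces} $s$ if for every $v$ it has a circuit $C_v$ with support $B(v)\cup\{q\}$, in which $q$ is positive and each $e\in B(v)$ has the sign $(-1)^{s_e(v)}$. An instance $(M,q)$ realizes $s$ exactly if the oriented matroid of the matrix $[\,I\;\;{-M}\;\;{-q}\,]$ induces $s$. Any real $n\times(2n+1)$-matrix inducing $s$ can be brought into this form, by multiplying it with the inverse of its submatrix of columns $a_1,\dots,a_n$.

Reorienting an element $e$ changes $c_e$ and nothing else. Whether an affine sign system is realizable, or induced by an oriented matroid, thus depends only on the isomorphism type of its pattern. In the second case we call the pattern \emph{matroidal}.

We need three standard facts about oriented matroids of rank $n$~\cite[Chapter 3]{om}.
\begin{itemize}
\item If $e$ belongs to a circuit $C$ of size at least two, then $C$ without $e$ is a circuit of the contraction by $e$.
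\item For every independent set $X$ of size $n-1$, there is a cocircuit $Y$ that is non-zero exactly on the elements completing $X$ to a basis. For a matrix, $Y$ lists the signs of a linear functional vanishing on $X$.
\item \emph{Orthogonality:} For a circuit $C$ and a cocircuit $Y$, the products $C(e)Y(e)$ are either all zero, or both signs occur among them.
\end{itemize}
Once $Y$ is fixed, we call $C_v(e)Y(e)$ the \emph{term} of $e$ at $v$.

\section{Signed Words}

A \emph{signed word} is a linear order of $E$ together with a sign $\sigma_e\in\{+1,-1\}$ for each element. There is no restriction on the positions of the pairs. For $e\in B(v)$, let $r_e(v)\in[n]$ be the position of $e$ among the selected elements. The sign system of the word is defined by
\begin{equation}\label{eq:word}
(-1)^{s_e(v)}=\sigma_e\,(-1)^{r_e(v)-1}.
\end{equation}
A solution is thus a choice of one element from each pair such that the chosen signs read $+,-,+,-,\dots$ from left to right.

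\begin{definition}
A \emph{model} of a pattern $\beta$ is a linear order of $E$ in which $e$ lies strictly between $a_j$ and $b_j$ if and only if $\beta(e,j)=1$.
\end{definition}

\begin{lemma}\label{lem:word}
The sign systems of signed words are exactly the affine sign systems whose pattern has a model. Each of them is realized by a rational instance that can be computed from the word in polynomial time.
\end{lemma}
\begin{proof}
Exchanging $a_j$ and $b_j$ in the selection changes $r_e$ by one if $e$ lies between them, and leaves it unchanged otherwise. Hence~\eqref{eq:word} is affine, and the order is a model of its pattern. The signs $\sigma_e$ can be chosen to give any constants $c_e$.

For the realization we use the moment curve $\gamma(t)=(1,t,\dots,t^{n-1})^T$, as in~\cite{wg}. If $e$ is the $t$-th letter, we give it the column $\sigma_e\gamma(t)$. The element $q$ gets the column $-\gamma(0)$. By the Vandermonde formula, the linear dependency among any $n+1$ points of the curve has non-zero coefficients of alternating signs. This gives~\eqref{eq:word}.
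\end{proof}

\section{Realizable Affine Sign Systems Come from Words}

We now prove the converse of Lemma~\ref{lem:word}. We first collect patterns that no oriented matroid can induce, and then construct a model for every pattern that avoids them.

\subsection{Forbidden Minors}

\begin{definition}
To \emph{delete} a pair from a pattern is to restrict the pattern to the other pairs. To \emph{reroot} at an element $e$ is to delete the pair of $e$ and replace each remaining entry $\beta(f,j)$ by $\beta(f,j)+\beta(e,j)$. A \emph{minor} is the result of a sequence of these operations. It is \emph{proper} if the sequence is non-empty.
\end{definition}

Neither operation changes whether two remaining pairs cross. On the moment curve, rerooting moves $q$ to the position of $e$, an operation studied for non-crossing pairs in~\cite[Section 4.2]{wg}. The next lemma shows that it can be carried out in any oriented matroid.

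\begin{lemma}\label{lem:minor}
Every minor of a matroidal pattern is matroidal.
\end{lemma}
\begin{proof}
To delete pair $k$, we contract $a_k$ and delete $b_k$. The circuits $C_v$ with $v_k=0$, without $a_k$, are the required circuits.

To reroot at $e$, we contract $q$, delete the partner of $e$, and let $e$ play the role of $q$. Whenever $e\in B(v)$, removing $q$ from $C_v$ gives a circuit of the result. After normalizing it to be positive on $e$, the bit of an element $f$ is $s_f(v)+s_e(v)$. This is affine in the remaining coordinates, with coefficients $\beta(f,j)+\beta(e,j)$.

In both cases the new rank is $n-1$, since the contraction has this rank and a circuit of size $n$ survives the deletion.
\end{proof}

\begin{lemma}\label{lem:symmetric}
Every matroidal pattern is symmetric.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:minor} we may assume $n=2$. A cocircuit vanishing on $q$ has a non-zero sign $(-1)^{y_e}$ on each $e\in E$. By orthogonality, $\sum_{e\in B(v)}(s_e(v)+y_e)=1$ for each of the four vertices. Adding these four equations gives
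$$\beta(a_1,2)+\beta(b_1,2)+\beta(a_2,1)+\beta(b_2,1)=0,$$
as claimed.
\end{proof}

For $m\geq2$, the \emph{ring} $R_m$ is the pattern on the pairs $1,\dots,m$ in which $a_i$ lies only inside $i+1$, and $b_i$ lies only inside $i-1$. Indices are taken modulo $m$. One can picture $m$ arcs that together go once around a circle. The ring $R_2$ consists of two pairs nested in each other.

\begin{lemma}\label{lem:ring}
No ring is matroidal.
\end{lemma}
\begin{proof}
Assume that $R_m$ is matroidal. After reorienting, we have $s_{a_i}(v)=v_{i+1}$ and $s_{b_i}(v)=v_{i-1}$. Let $Y$ be the cocircuit that vanishes on $a_1,\dots,a_{m-1}$ and is negative on $q$. The term of $q$ is always negative, so every vertex needs a positive term.

At $v=0$, this forces $Y(a_m)>0$. At $v=(1,0,\dots,0)$, the term of $a_m$ is then negative, which forces $Y(b_1)>0$.

Now consider the vertex with $v_{i-1}=1$ exactly if $Y(b_i)>0$. No $b_i$ has a positive term at this vertex. Since $Y(b_1)>0$, we have $v_m=1$, so $a_m$ is not selected. No positive term remains, which is a contradiction.
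\end{proof}

Next, consider three pairs that all cross each other. We call one of them \emph{split} if each of its elements lies inside exactly one of the other two pairs. If it is not split, then one of its elements lies inside both and the other inside neither. Up to isomorphism, the pattern is therefore determined by the number $t$ of split pairs, and we denote it by $T_t$. Note that $T_3=R_3$.

\begin{lemma}\label{lem:triangle}
The patterns $T_0$ and $T_2$ are not matroidal.
\end{lemma}
\begin{proof}
Take a matroidal pattern of three mutually crossing pairs. Let $t_i=1$ if $i$ is split and $t_i=0$ otherwise. Name the elements so that $b_2$ and $b_3$ lie inside pair $1$. Then
$$t_1=\beta(b_1,2)+\beta(b_1,3),\qquad t_2=\beta(a_2,3),\qquad t_3=\beta(a_3,2).$$
Let $Y$ be a cocircuit vanishing on $q$ and $a_1$. It is non-zero on the elements of the pairs $2$ and $3$. Write $\tau_i(v)$ for the term of the selected element of pair $i$. By orthogonality, $\tau_2(v)=-\tau_3(v)$ whenever $v_1=0$. We may assume $\tau_2(000)=1$ and $\tau_3(000)=-1$.

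We get $\tau_3(010)=-(-1)^{t_3}$, and thus $\tau_2(010)=(-1)^{t_3}$. Moving on to $110$ changes the sign of $b_2$ but not that of $a_3$. Both terms are now $-(-1)^{t_3}$, so orthogonality forces $\tau_1(110)=(-1)^{t_3}$. The same argument along $000,001,101$ gives $\tau_1(101)=-(-1)^{t_2}$.

On the other hand, $\tau_1(101)=(-1)^{t_1}\tau_1(110)$. We conclude that $t_1+t_2+t_3$ is odd.
\end{proof}

We call $T_0$, $T_2$, and the rings the \emph{forbidden} patterns.

\subsection{Constructing a Model}

We first arrange the elements on a circle, and cut the circle open at the very end. A \emph{diagram} of a set $K$ of pairs places their elements at distinct points of a circle. For each $j\in K$, it also designates one of the two open arcs with ends $a_j$ and $b_j$ as $A_j$. We require that an element $e$ of another pair belongs to $A_j$ if and only if $\beta(e,j)=1$.

The open arcs between neighbouring elements are the \emph{gaps}. The \emph{profile} of a gap is the set of all $j\in K$ for which $A_j$ contains it. Closing up a model gives a diagram with a gap of empty profile. Conversely, cutting a diagram in such a gap gives a model.

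The following is a variant of~\cite[Lemma 3.4]{gl}.

\begin{lemma}\label{lem:unique}
In a diagram of a connected set $K$, distinct gaps have distinct profiles. Any two diagrams of $K$ agree up to a homeomorphism of the circle.
\end{lemma}
\begin{proof}
Two distinct gaps divide the elements into two non-empty parts. If the gaps have the same profile, every pair lies within one part. No pair of one part then crosses a pair of the other, so $K$ is not connected.

For uniqueness, we add the pairs one at a time, keeping the set connected. The claim is clear for one pair. When $k$ is added, the pattern prescribes the profiles of the gaps containing $a_k$ and $b_k$, and hence the gaps themselves. These gaps are distinct because $k$ crosses an earlier pair, so the circular order is determined. The arc $A_k$ is determined by $\beta(f,k)$ for any earlier element $f$.
\end{proof}

We will use induction on the number $n$ of pairs. \emph{In Lemmas~\ref{lem:nesting} to~\ref{lem:cut}, we assume that $\beta$ is symmetric, that it has no forbidden minor, and that all of its proper minors have models.}

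\begin{lemma}\label{lem:nesting}
Let $i$ and $j$ be distinct non-crossing pairs, and let $e$ be an element of a third pair that lies inside $i$.
\begin{enumerate}
\item[(i)] If $i$ is nested in $j$, then $e$ lies inside $j$.
\item[(ii)] If $e$ lies inside $j$, then one of $i$ and $j$ is nested in the other.
\end{enumerate}
Furthermore, for any connected set $K$ and any pair $k\notin K$:
\begin{enumerate}
\item[(iii)] If $k$ crosses no pair of $K$, then all or none of the elements of $K$ lie inside $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs $i$ and $j$ are not both nested in each other, as $R_2$ is forbidden. If (i) or (ii) fails, they become so after rerooting at $e$, and we again find $R_2$ as a minor.

For (iii), suppose that $i\in K$ is nested in $k$ and that $i'\in K$ crosses $i$. One element of $i'$ lies inside $i$, and by (i) it lies inside $k$. Since $i'$ does not cross $k$, it is nested in $k$. The claim follows because $K$ is connected.
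\end{proof}

For \matousek{} USOs, (i) and (ii) exclude precisely the two forbidden subgraphs of~\cite{wg}. Rerooting also tells us where to insert a new element.

\begin{lemma}\label{lem:gap}
Let $K$ be connected and let $e$ belong to a pair outside of $K$. The diagram of $K$ has a gap with profile $\{j\in K:\beta(e,j)=1\}$.
\end{lemma}
\begin{proof}
Reroot at $e$ and restrict to $K$. This proper minor has a diagram with a gap of empty profile. For each $j$ with $\beta(e,j)=1$, replace $A_j$ by the opposite arc. The result is a diagram of $K$ for the original pattern, and the gap now has the desired profile. By Lemma~\ref{lem:unique} there is no other diagram of $K$.
\end{proof}

\begin{lemma}\label{lem:disconnected}
If the crossing graph is disconnected, then $\beta$ has a model.
\end{lemma}
\begin{proof}
For distinct components $C$ and $D$, write $C\prec D$ if some pair of $D$ has an element of $C$ inside it. By Lemma~\ref{lem:nesting}(iii), it then has all elements of $C$ inside it.

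This is a strict partial order. Indeed, let $C\prec D$ and $D\prec F$ be witnessed by $j\in D$ and $k\in F$. Then $j$ is nested in $k$. If $F=C$, the pairs $j$ and $k$ form $R_2$. Therefore $F\neq C$, and Lemma~\ref{lem:nesting}(i) gives $C\prec F$.

Let $C$ be a minimal component, so that no element outside of $C$ lies inside a pair of $C$. Let $e$ be an element of $C$. Take a model of $C$ and a model of all other pairs. It suffices to find a position in the second model that lies between $a_j$ and $b_j$ exactly if $\beta(e,j)=1$, since the whole first model can be inserted there. If there is no $D$ with $C\prec D$, we take the position at the end.

Otherwise, let $D$ be minimal with $C\prec D$, and let $i\in D$ have $e$ inside it. Restricting the second model to $D$ gives the diagram of $D$. Consider the gap that Lemma~\ref{lem:gap} provides for $e$. Its profile is non-empty, so it is bounded on the left by an element $f$ of $D$. We take the position immediately after $f$. It is correct for all pairs of $D$.

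For $j\notin C\cup D$, this position lies between $a_j$ and $b_j$ exactly if $f$ does, that is, exactly if $i$ is nested in $j$. In this case $e$ lies inside $j$ by Lemma~\ref{lem:nesting}(i). Conversely, let $e$ lie inside $j$. By Lemma~\ref{lem:nesting}(ii), one of $i$ and $j$ is nested in the other. If $j$ were nested in $i$, its component $F$ would satisfy $C\prec F\prec D$. Hence $i$ is nested in $j$, and the position is correct for $j$ too.
\end{proof}

\begin{lemma}\label{lem:connected}
If the crossing graph is connected, then the set of all pairs has a diagram.
\end{lemma}
\begin{proof}
For $n\leq3$ we list models, writing only the name of the pair at each position. For $n=1$ and $n=2$ we use $i\,i$ and $i\,j\,i\,j$. Three mutually crossing pairs must form $T_1$, which has the model $i\,j\,k\,i\,j\,k$ with $j$ the split pair. It remains to treat a pair $k$ that crosses two non-crossing pairs $i$ and $j$.
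\begin{itemize}
\item If neither of $i$ and $j$ is nested in the other, then no element of $k$ lies inside both, by Lemma~\ref{lem:nesting}(ii). We use $i\,k\,i\,j\,k\,j$.
\item If, say, $i$ is nested in $j$, then the element of $k$ inside $i$ is also the one inside $j$, by Lemma~\ref{lem:nesting}(i). We use $k\,j\,i\,k\,i\,j$.
\end{itemize}
In each case with $n\geq 2$, the two elements of a pair are assigned to its two positions according to which of them lies inside a pair that it crosses.

Now let $n\geq4$. Choose a pair $k$ such that the set $K$ of all other pairs is connected. Insert $a_k$ and $b_k$ into the diagram of $K$, in the gaps given by Lemma~\ref{lem:gap}. It remains to choose $A_k$.

Call one of the two arcs with ends $a_k$ and $b_k$ \emph{correct for} $i\in K$ if it contains exactly those elements of $i$ that lie inside $k$. The elements of $i$ and $k$ alternate on the circle exactly if $k$ crosses $i$, and by symmetry, exactly if $i$ crosses $k$. Hence precisely one of the two arcs is correct for $i$. As $K$ is connected, we only need to show that any two crossing pairs $i,j\in K$ have the same correct arc.

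If $k$ crosses neither of them, then $a_k$ and $b_k$ lie in the same gap of the diagram of $\{i,j\}$, by Lemma~\ref{lem:unique}. One of the two arcs contains all four elements of $i$ and $j$, and the claim follows from Lemma~\ref{lem:nesting}(iii).

Otherwise, $a_k$ and $b_k$ lie in distinct gaps of the diagram of $\{i,j\}$. Since $n\geq4$, the set $\{i,j,k\}$ has a diagram. By Lemma~\ref{lem:unique}, that diagram agrees with ours on $\{i,j\}$ and places $a_k$ and $b_k$ in the same two gaps. Its arc $A_k$ is correct for both $i$ and $j$.
\end{proof}

The last step uses the structure of minimal covers of a circle by arcs; compare~\cite[Lemma 3.5]{gl}.

\begin{lemma}\label{lem:cut}
Every diagram of the set of all pairs has a gap of empty profile.
\end{lemma}
\begin{proof}
Assume that the arcs cover every gap. They then also cover the ends of each $A_j$, because the adjacent gap outside of $A_j$ lies in another arc, which has different ends. Take an inclusion-minimal family of arcs covering the circle. None of them contains another. Also, no point lies in three of them, since the arcs reaching furthest from it in the two directions would cover the rest. It follows that each end of an arc of the family lies in exactly one arc of the family.

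Let the clockwise end of $A_j$ lie in $A_{j'}$. Since $A_j\not\subseteq A_{j'}$, the counterclockwise end of $A_{j'}$ lies in $A_j$. Thus $j\mapsto j'$ is injective, and so it is a permutation of the family without fixed points. The pairs on any of its cycles form a ring, which is a contradiction.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
For an affine sign system $s$ with pattern $\beta$, the following are equivalent.
\begin{enumerate}
\item[(a)] $s$ is realized by a non-degenerate LCP.
\item[(b)] $s$ is induced by an oriented matroid.
\item[(c)] $\beta$ is symmetric and has no minor isomorphic to $T_0$, $T_2$, or $R_m$ with $m\geq2$.
\item[(d)] $s$ is the sign system of a signed word.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemmas~\ref{lem:minor} to~\ref{lem:triangle}. Condition (c) is inherited by minors. By induction on $n$, Lemmas~\ref{lem:disconnected} to~\ref{lem:cut} therefore give a model for every pattern satisfying (c). Lemma~\ref{lem:word} then yields (d), and also shows that (d) implies (a).
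\end{proof}

The theorem concerns the sign system. It does not say that the columns of every realization lie on the moment curve. It does, however, restrict the matrix of every realization. We write $M_S$ for the principal submatrix with index set $S$.

\begin{corollary}
A graph $G$ is the crossing graph of a non-degenerate LCP with affine signs if and only if it is a circle graph. If $(M,q)$ is such an instance and $S$ spans $e(S)$ edges of $G$, then
$$\sign\det M_S=(-1)^{e(S)}\prod_{i\in S}\sign M_{ii}.$$
\end{corollary}
\begin{proof}
The first claim follows from the equivalence of (a) and (d). For the second, identify sets with vertices and let $i\notin S$. The pivot from $S$ to $S\cup\{i\}$ gives
$$z_i(S\cup\{i\})=-w_i(S)\,\frac{\det M_S}{\det M_{S\cup\{i\}}}.$$
The quotient thus has the sign $-(-1)^{c_{a_i}+c_{b_i}+d}$, where $d$ is the number of pairs in $S$ that $i$ crosses. Comparing with $S=\emptyset$, this sign is $(-1)^d\sign M_{ii}$. The formula follows by induction on $|S|$.
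\end{proof}

In particular, $M$ is a P-matrix exactly if its diagonal is positive and no pairs cross. In a model without crossings, nesting is the ancestor relation of a rooted forest. This special case of Theorem~\ref{thm:main} is the characterization of Weber and \gartner{}.

\begin{remark}
No pattern can be dropped from (c). The proper minors of $T_0$ and $T_2$ consist of at most one pair or of two crossing pairs, so they have models. The ring $R_m$ has a diagram whose arcs form a minimal cover. Deleting a pair uncovers a gap, and rerooting at $e$ leaves a gap of empty profile at the position of $e$. All proper minors of $R_m$, and so all of its proper faces, are thus realizable. Unlike for \matousek{} USOs, no finite list of forbidden faces characterizes realizability.
\end{remark}

\section{Solutions Are Perfect Matchings}

An affine sign system is described by the $O(n^2)$ bits $\beta(e,j)$ and $c_e$. Its solutions are the common zeros of the quadratic polynomials
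$$(1+v_i)\,s_{a_i}(v)+v_i\,s_{b_i}(v),\qquad i\in[n].$$
We now study how realizability affects the difficulty of finding one.

\subsection{Realizable Systems}

\begin{lemma}\label{lem:matching}
From a signed word with $n$ pairs, one can construct in linear time a multigraph of size $O(n)$ whose perfect matchings correspond bijectively to the solutions of the word.
\end{lemma}
\begin{proof}
Let $\sigma_t$ be the sign of the $t$-th letter, and let $x_t\in\{0,1\}$ indicate whether this letter is selected. All equations in this proof are over the integers. A pair at positions $t$ and $u$ gives the equation $x_t+x_u=1$. A selection is a solution exactly if all partial sums $y_t=\sum_{u\leq t}\sigma_ux_u$ lie in $\{0,1\}$. In that case $y_0=0$ and $y_{2n}=n\bmod2$. Set
$$(\lambda_t,\rho_t)=\begin{cases}(y_{t-1},\,1-y_t)&\text{if }\sigma_t=+1,\\(1-y_{t-1},\,y_t)&\text{if }\sigma_t=-1.\end{cases}$$
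The recursion $y_t=y_{t-1}+\sigma_tx_t$ then reads $\lambda_t+x_t+\rho_t=1$.

We use the $0/1$-variables $\lambda_t$ and $\rho_t$ in place of the $y_t$. If $\sigma_t=\sigma_{t+1}$, they are linked by the equation $\rho_t+\lambda_{t+1}=1$. Otherwise $\rho_t=\lambda_{t+1}$, and we identify the two variables. The values of $\lambda_1$ and $\rho_{2n}$ are prescribed. We drop such a variable if its value is $0$, and otherwise add an equation setting it to $1$.

Every equation now says that a sum of variables is $1$, and every variable occurs in exactly two equations. Taking the equations as vertices and the variables as edges gives the multigraph.
\end{proof}

\begin{theorem}\label{thm:algorithm}
Given $(\beta,c)$, one can decide in time $O(n^2)$ whether the affine sign system is realizable, and if it is, find a solution or conclude that there is none. Given an instance $(M,q)$ that is promised to be non-degenerate with affine signs, $O(n^2)$ arithmetic operations and comparisons suffice to find the vertex of a solution or to conclude that there is none.
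\end{theorem}
\begin{proof}
Let $I_j$ be the set of elements inside $j$. A linear order is a model exactly if, for every $j$, the sets $I_j\cup\{a_j,b_j\}$, $I_j\cup\{a_j\}$, and $I_j\cup\{b_j\}$ are intervals. Indeed, the last two conditions say that $b_j$ and $a_j$ are the two ends of the first interval.

The algorithm of Booth and Lueker~\cite{bl} finds an order in which all sets of a given family are intervals, or reports that none exists, in time linear in the input size. By Theorem~\ref{thm:main}, this decides realizability in time $O(n^2)$. If there is a model, we compute the signs $\sigma_e$ from~\eqref{eq:word} and apply Lemma~\ref{lem:matching}. A maximum matching in a graph of size $O(n)$ can be found in time $O(n^{3/2})$~\cite{mv}.

Given $(M,q)$, we read $c_{a_i}$ and $\beta(a_i,j)$ from the signs of $w_i$ at the vertices $\emptyset$ and $\{j\}$. Likewise, we read $c_{b_i}$ and $\beta(b_i,j)$ from the signs of $z_i$ at $\{i\}$ and $\{i,j\}$. Each of these signs takes a constant number of operations.
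\end{proof}

Conversely, every perfect matching problem occurs in this way.

\begin{theorem}
From a graph $H$ with $\nu$ vertices, $\mu$ edges, and $p$ perfect matchings, one can construct in polynomial time a non-degenerate LCP with affine signs that has exactly $2^{\nu+2\mu}p$ solutions. Counting the solutions of such instances is therefore \#P-hard.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:word} it suffices to construct a signed word. Let $\oplus$ denote a new pair whose elements are adjacent and both positive, and define $\ominus$ likewise with negative signs. Such a pair contributes its sign to every selection, in two possible ways.

For each vertex of $H$, we write a block consisting of one positive letter per incident edge, followed by $\ominus$. For each edge, we write a block $g^+\,h^-\oplus\,\ominus$. We pair $g$ and $h$ with the two letters of this edge in the vertex blocks.

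All blocks end with $\ominus$, so a selection is a solution exactly if it alternates within each block, starting with $+$. In a vertex block, this means that exactly one edge letter is selected. In an edge block, it means that both or none of $g$ and $h$ are selected, that is, the edge is selected at none or both of its vertices. The solutions are thus the perfect matchings, combined with free choices in the $\nu+2\mu$ pairs $\oplus$ and $\ominus$. Counting perfect matchings is \#P-hard~\cite{valiant}.
\end{proof}

\subsection{Locally Realizable Systems}

A long ring cannot be seen in a small face. We use this to add arbitrary parity constraints to a word while keeping all small faces realizable.

\begin{theorem}\label{thm:hard}
For every fixed $0<\varepsilon<1$, it is NP-hard to decide whether an affine sign system $(\beta,c)$ with $n$ pairs has a solution, even if $\beta$ is symmetric and all faces of dimension at most $n^{1-\varepsilon}$ are realizable.
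\end{theorem}
\begin{proof}
We reduce from the following problem. We are given non-trivial linear equations over $\F$ in variables $x_1,y_1,\dots,x_m,y_m$, and ask for a solution with $(x_i,y_i)\neq(1,0)$ for all $i$. This is NP-hard by a reduction from positive one-in-three satisfiability~\cite{schaefer}. Each original variable becomes an $x_i$ whose $y_i$ is unused. A clause $(u,u',u'')$ gets a new index $i$ and the equations $u+u'+u''=1$, $x_i=u$, and $y_i=u'+1$.

Let $\ell$ be the size of the input, let $S_t$ be the set of variables in equation $t$, and let $k\geq1$ be a parameter.

\emph{The word.} A \emph{junction} is a block $g^+\,h^+\,\ominus$. The word begins with one \emph{zone} per equation. Zone $t$ consists of $k+1$ \emph{rounds}, each of which has one junction for every variable in $S_t$. After the zones, we write for each $i$ four letters $x_i^0\,y_i^0\,x_i^1\,y_i^1$ with the signs $+,-,+,-$.

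Let a variable $u$ have the junctions $(g_1,h_1),\dots,(g_d,h_d)$ from left to right. We form the pairs
$$(u^0,g_1),\ (h_1,g_2),\ \dots,\ (h_d,u^1),$$
in each of which the first element plays the role of $a_j$. If $d=0$, we form the single pair $(u^0,u^1)$.

A selection alternates throughout the zones exactly if it contains one of $g$ and $h$ from every junction. This says that all pairs formed for $u$ have the same coordinate $v_j$, which we take as the value of $u$. The letter $u^0$ or $u^1$ is then selected according to this value. The four-letter block of index $i$ contributes $+,-$ unless $(x_i,y_i)=(1,0)$, in which case it contributes $-,+$. The solutions of the word therefore represent exactly the assignments that avoid $(1,0)$.

\emph{The equations.} Zone $t$ has $k$ positions between consecutive rounds. Let $L_{t,r}$ be the set of pairs linking a junction of round $r$ to one of round $r+1$. It has one pair for each variable in $S_t$, and these pairs enclose only the $r$-th of the $k$ positions. Every pair outside of these sets encloses all $k$ positions or none. Let $P_t$ be the set of those that enclose all.

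In a solution of the word, an even number of letters is selected to the left of the first position. A pair $j$ contributes $v_j$ or $1-v_j$ to this number if it encloses the position, and a constant otherwise. Hence all solutions of the word satisfy
$$\sum_{j\in P_t}v_j=\kappa_t+\sum_{u\in S_t}u$$
for an explicit constant $\kappa_t\in\F$.

For each $t$ we add a \emph{marker} pair to the sign system. Both of its elements lie inside exactly the pairs of $P_t$, and no element lies inside the marker. The pattern stays symmetric, and the signs of the old elements do not change. We give both new elements the same constant, chosen so that on solutions of the word their bit is $0$ exactly if equation $t$ holds. The resulting system has a solution if and only if the input does.

\emph{The faces.} Let $J$ be a set of at most $k$ pairs. If $J$ contains the marker of zone $t$, then it misses one of the $k$ disjoint sets $L_{t,r}$. We place both elements of the marker at the $r$-th position of the zone, where they are enclosed by exactly the pairs in $P_t\cup L_{t,r}$. Doing this for all markers in $J$ and erasing all pairs outside of $J$ gives a model of the pattern restricted to $J$. By Lemma~\ref{lem:word}, all faces of dimension at most $k$ are realizable.

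Finally, $n\leq Ck\ell$ for an absolute integer constant $C$. With $k=(C\ell)^{\lceil1/\varepsilon\rceil}$, the reduction is polynomial and $n\leq k^{1+\varepsilon}$, so that $n^{1-\varepsilon}\leq k$.
\end{proof}

\section{Conclusion}

The connection between affine signs and the moment curve does not depend on P-matrices. Every affine sign system of a non-degenerate LCP, or of an oriented matroid, is that of a signed word. This turns an NP-hard system of quadratic equations into a perfect matching problem, and realizability of the faces up to dimension $n^{1-\varepsilon}$ is not enough to make the problem easy.

Our algorithm for $(M,q)$ relies on the promise that the instance is non-degenerate with affine signs, and we do not know how hard it is to verify this promise. We also leave open the version of our question without a right-hand side: for which graphs is there a real matrix with $\sign\det M_S=(-1)^{e(S)}$ for all $S$? All circle graphs have this property, but our proof of the converse uses $q$ in an essential way.

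\end{document}
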